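# How Many Innovations Must a Quantizer See? A Finite-Window Data-Rate Theorem for Partially Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity and Tsiotras showed that LQG control with a finite menu of priced, delayed quantizers has a simple offline solution when the quantized signal is the current Kalman innovation. We determine how much is gained when that signal may be any function of the last $k$ innovations, chosen with knowledge of the time and of the horizon $T\ge k$. The plant is stabilizable and detectable, has spectral radius at least one, and has positive definite process-noise covariance and state weight. Let $\ell\ge2$ be the largest number of levels in the menu, let $\Gamma_T=\sum_{t<T}(A^t)^\top A^t$, and let $H_T=\frac12\log\det\Gamma_T$. Within a factor polynomial in $H_T$, the optimal cost per step is the larger of one and the reverse water-filling level of $\Gamma_T$ at rate $k\log\ell$. As $T\to\infty$, it stays bounded if $k\log\ell\ge(1+\varepsilon)H_T$ and diverges if $k\log\ell\le(1-\varepsilon)H_T$. The critical window is linear in $T$ for exponentially unstable plants and logarithmic for plants of spectral radius one, with explicit constants.

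## 1 Introduction

The performance of a quantized control loop depends on which signal is quantized. The Kalman innovation is a convenient choice, because it is independent over time and unaffected by the control. Building on Borkar and Mitter [2], Maity and Tsiotras [1] used these properties to solve a joint control and scheduling problem in which every quantizer has a price and a delay. Their controller comes from a Riccati equation and their schedule from a linear program. They note that other choices of the quantized signal may perform differently.

In that architecture each innovation is described once, and its quantization error is never corrected. For an unstable plant the estimation error then diverges, as Sukhavasi and Hassibi proved [3, Corollary 3.4]. At the other extreme, an encoder that sees the entire past stabilizes the plant when its rate exceeds the sum of the logarithms of the unstable eigenvalue moduli [4, 5].

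We study the range between these extremes, where the quantized signal is a function of the last $k$ innovations. Such an encoder has to finish describing an innovation within $k$ steps, although the plant remembers it forever.

Sliding-block codes are classical for stationary sources [6], and finite-memory zero-delay codes are known to be nearly optimal for stable linear sources [7]. Neither result covers plants that do not forget their past. The closest counting result we know is the gradient-coding theorem of Ye and Abbe [8], in which giving each worker $k$ consecutive summands divides the length of its message by $k$. Their messages are real vectors and the sum is needed once. Here the alphabet is finite, so carries matter, and a dynamically weighted sum is needed at every step.

**Contributions.** Under the assumptions of Section 3, we find the optimal cost for every window length, within a factor polynomial in $H_T$ (Theorem 4.2). We also find the sharp first-order threshold for bounded cost per step (Theorem 4.3). For a scalar plant the result reads
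$$\frac{J^*(T,k)}{T}\approx 1+\ell^{-2k}\sum_{t<T}A^{2t}.$$
To this accuracy, each additional innovation in the window divides the cost by $\ell^2$ until the floor is reached, and no adaptive schedule does better. We also prove a version that is uniform over stable scalar poles in $[0,1)$.

The construction borrows two ideas. Redundant digits that stop carry propagation come from computer arithmetic [9], and a small excess of alphabet size plays a similar role in [10]. Queueing variable-length descriptions of an unstable Gaussian process follows Sahai and Mitter [11].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the main results. Sections 5 and 6 give special cases and an example, and Section 7 concludes.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on the plant, the cost and the menu, but not on $T$ or $k$.

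For $A\in\mathbb R^{n\times n}$, let $\gamma_1\ge\dots\ge\gamma_n\ge1$ be the eigenvalues of
$$\Gamma_T=\sum_{t=0}^{T-1}(A^t)^\top A^t,\qquad\text{and put}\qquad H_T=\tfrac12\log\det\Gamma_T .$$
For real $k\ge0$, define the reverse water-filling level
$$D_T(k)=\min\Big\{D\ge1:\ \sum_i\tfrac12\log^+\frac{\gamma_i}{D}\le k\log\ell\Big\}
=\max\Big\{1,\ \max_{j}\big(\gamma_1\cdots\gamma_j\,\ell^{-2k}\big)^{1/j}\Big\}.$$
The second formula gives
$$D_T(0)=\gamma_1,\qquad D_T(k-x)\le\ell^{2x}D_T(k),\qquad D_T(k)=1\ \text{ if }k\log\ell\ge H_T. \tag{1}$$
Changing every $\gamma_i$ by at most a given factor changes $D_T(k)$ by at most that factor.

Choose real coordinates in which $A=\operatorname{diag}(A_s,A_u)$, where $A_s$ is Schur stable and the eigenvalues of $A_u$ have modulus at least one. We may arrange that
$$A_u=SF=FS .$$
On each real Jordan block, $F$ is the identity plus a nilpotent shift, and $S$ is a positive multiple of an orthogonal matrix. In particular, $F$ and $F^{-1}$ are integer matrices.

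For coordinate $i$ of $A_u$, let $e^{h_i}$ be the eigenvalue modulus. Let $j_i$ be its position in the Jordan chain, with $j_i=1$ for eigenvectors. Put $h=\sum_ih_i$ and
$$g_i=e^{2h_iT}\,T^{2j_i-1}.$$
For all $t\in\mathbb Z$, the basis vectors $\mathbf e_i$ satisfy
$$|F^t\mathbf e_i|\le c(1+|t|)^{j_i-1},\qquad |A_u^t\mathbf e_i|\le c(1+|t|)^{j_i-1}e^{h_it}. \tag{2}$$

**Lemma 1.** *Let $T\ge2$. The eigenvalues of the Gramian of a block agree with its weights $g_i$ within a constant factor if $h_i=0$, and within a factor $T^c$ if $h_i>0$. Hence $\gamma_1,\dots,\gamma_n$ agree with the ordered list of the $g_i$, padded with ones, within a constant factor if $h=0$ and within $T^c$ if $h>0$. In particular,*
$$H_T=hT+O(\log T)\quad(h>0),\qquad H_T=\tfrac12\Big(\sum q^2\Big)\log T+O(1)\quad(h=0),$$
*where $q$ runs over the sizes of the complex Jordan blocks on the unit circle.*

*Proof:* See Appendix A.

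Write $[x]$ for the nearest integer, with ties rounded toward zero, applied coordinatewise. This map is odd, and $|[x]|\le2|x|$. For odd $b\ge3$, every integer has a unique expansion $y=\sum_{u\ge0}b^uy^{(u)}$ with $|y^{(u)}|\le(b-1)/2$. The digits are odd functions of $y$, and
$$y^{(u)}=0\ \text{ if }|y|<b^u/2,\qquad \sum_ub^u|y^{(u)}|\le3|y|. \tag{3}$$

Given integers $\kappa\ge2$ and $K\ge1$, let $L$ be least with $\ell^L\ge20\kappa K$, and let $b$ be the largest odd integer at most $\ell^L-2K$. We call $b$ the *base for $(\kappa,K)$*. It satisfies
$$b>4K,\qquad \log b\ge(1-1/\kappa)L\log\ell . \tag{4}$$
A digit plus an integer of modulus at most $K$ takes at most $b+2K$ values. It therefore fits in $L$ symbols from an $\ell$-ary alphabet.

## 3 Problem Formulation

We use the model of [1]:
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t .$$
The variables $X_0\sim\mathcal N(\mu_0,\Sigma_x)$, $W_t\sim\mathcal N(0,\mathcal W)$ and $\nu_t\sim\mathcal N(0,\mathcal V)$ are independent. The innovation is $\xi_t=Y_t-\mathsf E[Y_t\mid Y_0,\dots,Y_{t-1},U_0,\dots,U_{t-1}]$, and $\xi_t=0$ for $t<0$.

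There is a fixed finite menu of quantizers. Quantizer $i$ has $\ell_i$ nonempty cells, price $\lambda_i\ge0$ and delay $d_i$. Let $\ell=\max_i\ell_i\ge2$. A *strategy with window $k$* operates as follows at time $t$.

1. The selector chooses a quantizer $i_t$ as a function of the messages delivered earlier.
2. This quantizer is applied to $f_t(\xi_{t-k+1},\dots,\xi_t)$. The resulting message $q_t$, labelled with $i_t$, is delivered at time $t+d_{i_t}$.
3. The controller chooses $U_t$ as a function of the messages delivered so far.

All maps are measurable and may depend on $t$ and $T$. The architecture of [1] is the case $k=1$, $f_t(\xi_t)=\xi_t$. Let $J^*(T,k)$ be the infimum of
$$J=\mathsf E\Big[\sum_{t=0}^{T-1}\big(X_t^\top Q_1X_t+U_t^\top RU_t+\lambda_{i_t}\big)+X_T^\top Q_2X_T\Big]$$
over strategies with window $k$. It is nonincreasing in $k$.

**Assumptions.** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, $\mathcal W,Q_1,R\succ0$, and $Q_2\succeq0$. Except in Section 5.3, the spectral radius of $A$ is at least one. This gives $\gamma_1\ge T$ and hence $H_T\ge\frac12\log T$.

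## 4 Optimal Cost under a Finite Window

### 4.1 Reduction to a Tracking Problem

We recall standard facts about the Kalman filter; see [1, Section 4.1]. The innovations are independent centered Gaussian vectors that do not depend on the strategy. The filter's correction $w_t$ is a deterministic linear function of $\xi_t$, and
$$X_t=\sum_{s=0}^tA^{t-s}w_s+\Delta_t+\varphi_t,\qquad \varphi_t=A^t\mu_0+\sum_{s<t}A^{t-1-s}BU_s . \tag{5}$$
The filtering error $\Delta_t$ is centered and independent of $\xi_0,\dots,\xi_t$. Its covariance $\Sigma_t$ is bounded by detectability, and
$$\operatorname{Cov}(w_t)=A\Sigma_{t-1}A^\top+\mathcal W-\Sigma_t\qquad(t\ge1). \tag{6}$$

We work in the coordinates of Section 2. Let $Z_t$ be the $A_u$-component of $\sum_{s\le t}A^{t-s}w_s$.

A *code with window $k$ and error $D$* emits at time $t$ one $\ell$-ary symbol, determined by $w_{t-k+1},\dots,w_t$. From the symbols up to time $t$, its decoder forms $\hat Z_t$ with $\mathsf E|Z_t-\hat Z_t|^2\le D$ for $0\le t\le T$. Setting $\hat Z_t=0$ for $t<0$, we can use such estimates with a lag $x$:
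$$\mathsf E|Z_t-A_u^x\hat Z_{t-x}|^2\le ce^{cx}(1+D). \tag{7}$$

**Lemma 2.** *A code with window $k$ and error $D$ yields a strategy with window $k$ for which $\mathsf E|X_t|^2+\mathsf E|U_t|^2\le c(1+D)$ throughout the horizon. In particular, $J^*(T,k)\le cT(1+D)$.*

*Proof:* Always select a quantizer with $\ell$ cells, and let $d$ be its delay. Let $f_t$ output a point in the cell indexed by the code symbol. By (5) and (7), the estimate $\hat X_t=\varphi_t+(0,A_u^d\hat Z_{t-d})$ has mean-square error at most $c(1+D)$.

Choose $L_0$ with $A-BL_0$ Schur stable and apply $U_t=-L_0\hat X_t$. Then
$$X_{t+1}=(A-BL_0)X_t+BL_0(X_t-\hat X_t)+W_t,$$
and Minkowski's inequality gives the claim. ∎

### 4.2 A Lower Bound for Every Strategy

**Proposition 4.1.** *For all large $T$ and all $1\le k\le T$, we have $J^*(T,k)\ge H_T^{-c}\,T\,D_T(k)$.*

*Proof:* Summing (6) gives
$$\operatorname{Cov}\Big(\sum_{s<t\le s+m}A^{s+m-t}w_t\Big)\succeq\sum_{j<m}A^j\mathcal W(A^j)^\top-\Sigma_{s+m}.$$
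By Lemma 1, applied blockwise to $A_u^\top$, the least eigenvalue of the $A_u$-block on the right tends to infinity with $m$, uniformly in $s$. Fix $m$ so that it is at least one.

For $a=0,1,\dots$, put $s_a=a(k+m)$, keeping those $a$ with $s_a+m<T$. Group $a$ consists of the innovations at times $s_a<t\le s_a+m$. The Gaussian vector $\zeta_a=Z_{s_a+m}-A_u^mZ_{s_a}$ depends only on this group, and $\operatorname{Cov}\zeta_a\succeq I$. Every window meets at most one group, and every group meets at most $k+m-1$ windows.

Fix a strategy. Let $\mathcal G$ be generated by $q=(q_0,\dots,q_{T-1})$ and the innovations outside all groups. We need two facts.

*The groups are independent given $\mathcal G$.* Fix the outside innovations and a value of $q$. Given the earlier messages, the requirement that message $t$ takes its prescribed value constrains at most one group. The event that $q$ takes this value is therefore a product set, and conditioning on it preserves independence. This is the rectangle property of communication protocols [12].

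*The mutual information $I(\zeta_a;\mathcal G)$ is at most $(k+m-1)\log\ell$.* Fix all innovations outside group $a$; these are independent of $\zeta_a$. A message whose window misses the group is determined by the earlier messages. Any other message has at most $\ell$ possible values given the earlier ones. Thus $q$ takes at most $\ell^{k+m-1}$ values.

Put $E_a=\mathsf E\operatorname{Cov}(\zeta_a\mid\mathcal G)$. Gaussian laws maximize entropy for a given covariance, so the second fact implies
$$\det(P^\top E_aP)\ge\ell^{-2(k+m-1)} \tag{8}$$
for every matrix $P$ with orthonormal columns.

Since $\varphi_t$ is $\mathcal G$-measurable, (5) and the first fact give
$$\mathsf E|X_t|^2\ge\mathsf E\operatorname{tr}\operatorname{Cov}(Z_t\mid\mathcal G)\ge\sum_{a:\,s_a+m\le t}\operatorname{tr}\big(A_u^{t-s_a-m}E_a(A_u^{t-s_a-m})^\top\big).$$
Let $\Gamma^a$ be the Gramian of $A_u$ with horizon $T-s_a-m$, and let $\gamma^a_1\ge\gamma^a_2\ge\cdots$ be its eigenvalues. Sum over $t$, apply (8) to the leading $j$ eigenvectors of $\Gamma^a$, and use the arithmetic–geometric mean inequality. This yields
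$$\sum_{t<T}\mathsf E|X_t|^2\ge\sum_a\operatorname{tr}(\Gamma^aE_a)\ge\sum_a\max_j\big(\gamma^a_1\cdots\gamma^a_j\,\ell^{-2(k+m-1)}\big)^{1/j}. \tag{9}$$

We also have $J\ge T/c$, because $\mathcal W,Q_1\succ0$. This settles the case $D_T(k)=1$. It also lets us add one to every summand of (9) when bounding $J$, at the cost of a constant factor.

Now suppose $D_T(k)>1$, so that $k\log\ell<H_T$. If $h>0$, Lemma 1 shows that the summand $a=0$ is at least $T^{-c}D_T(k)$, and $H_T$ is of order $T$. If $h=0$, at least $T/(cH_T)$ groups end by time $T/2$, and each contributes at least $D_T(k)/c$. The claim follows in both cases. ∎

### 4.3 Staggered Sums

In the rest of this section and in Appendix B, we write $A$, $n$ and $w_t$ for $A_u$, its dimension and the corresponding component of $w_t$. The quantities $\gamma_i$, $H_T$ and $D_T(k)$ keep their meaning.

A *stream* is a list of $\ell$-ary words with deterministic lengths and release times. It has *span $k$* if a word released at time $t$ depends only on inputs from $(t-k,t]$. It has *rate $\alpha$ and burst $\beta$* if at most $\alpha x+\beta$ symbols are released in any $x$ consecutive steps.

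Suppose streams of span $k$ have total rate at most one and total burst $\beta$. Send their symbols in order of release, one per step. The backlog never exceeds $\beta+1$, so each word is delivered with lag at most $\lceil\beta\rceil$, and the encoder needs window $k+\lceil\beta\rceil$. The schedule is deterministic, so no headers are needed.

To match Proposition 4.1, almost every symbol must carry information about almost every input in its window. For an integrator this can be done as follows. Expand each input in base $b$, and report the sum of each digit position about once every $k$ steps, at a different phase for each position. A sum of digits overflows, so pass its carry to the report for the next position. The carry is not propagated further, because that would require inputs that have left the window. The next lemma implements this idea for general $A$.

**Lemma 3.** *Let $2\le k\le T$ and $D\ge1$, and suppose that*
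$$r:=\sum_i\tfrac12\log^+\big(g_ie^{-2h_ik}/D\big)\le k\log\ell .$$
*Let $v_0,\dots,v_T$ be independent symmetric random vectors with $|v_s|\le1$, and put $V_t=\sum_{s\le t}A^{t-s-k}v_s$. There is a stream with inputs $v_s$, span $k$, burst $c\log k$ and rate*
$$\frac{r/\log\ell+c\log k}{k},$$
*whose words released by time $t$ determine an estimate $\hat V_t$ with $\mathsf E|V_t-\hat V_t|^2\le k^cD$ for $t\le T$. Here $c$ depends only on $n$ and $\ell$.*

*Proof:* See Appendix B.

### 4.4 The Optimal Cost

**Theorem 4.2 (Optimal Cost).** *Under the assumptions of Section 3, for all large $T$ and all $1\le k\le T$,*
$$H_T^{-c}\,D_T(k)\le\frac{J^*(T,k)}T\le H_T^{c}\,D_T(k).$$

*Proof:* The lower bound is Proposition 4.1. For the upper bound, (1) lets us assume $k\le\lceil H_T/\log\ell\rceil$. Put $\kappa=k+1$ if $h=0$ and $\kappa=T$ if $h>0$. In both cases $\kappa\le cH_T$.

By Lemma 2, it suffices to construct a code with window $k+O(\log\kappa)$ and error $\kappa^cD_T(k)$. Indeed, shortening $k$ by $O(\log\kappa)$ beforehand costs a factor $\kappa^c$ by (1), and a lag of $O(\log\kappa)$ costs the same by (7). If $k=O(\log\kappa)$, the zero estimate already has error $c\gamma_1\le\kappa^cD_T(k)$. We may thus assume
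$$k_0:=k-c_1\log\kappa\ge0$$
for a large constant $c_1$.

**Case $h=0$.** Apply Lemma 3 to
$$v_s=\frac{A^kw_s\mathbf 1\{|w_s|\le k\}}{k\|A^k\|},\qquad D=cD_T(k_0).$$
By Lemma 1 we can ensure $r\le k_0\log\ell$, so the rate is at most one when $c_1$ is large. Since $k\|A^k\|\le k^c$, the contribution of the truncated inputs to $Z_t$ is estimated with error $k^cD_T(k)$.

The discarded inputs are independent and centered. Their contribution has second moment at most $c\gamma_1e^{-k^2/c}$, which is $O(\gamma_1\ell^{-2k})=O(D_T(k))$.

**Case $h>0$.** Let $\eta\ge0$ be least with $T\sum_i(h_i-\eta)^+\le k_0\log\ell$. Lemma 1 and (1) give $e^{2\eta T}\le T^cD_T(k)$.

Replace $A,w_s,Z_t$ by $e^{-\eta}A,e^{-\eta s}w_s,e^{-\eta t}Z_t$. Blocks that had $h_i\le\eta$ now have second moments at most $T^c$, and we estimate them by zero. It remains to achieve error $T^c$ when
$$\text{all }h_i>0\qquad\text{and}\qquad hT\le k_0\log\ell. \tag{10}$$
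The constants below are uniform in $\eta$.

*Splitting the digits.* For $0\le s\le T$, put $y_s=[A^{T-s}w_s\mathbf 1\{|w_s|\le T\}]$. Rounding and truncation change $Z_t$ by at most $T^c$ in mean square. It therefore suffices to track $A^{t-T}\sum_{s\le t}y_s$.

By (2), there is an integer $K$ with $T\le K\le T^c$ and $|y_s^i|\le Ke^{h_i(T-s)}$. Use the base $b$ for $(T,K)$. Fix a coordinate $i$ and put
$$x(t)=h_i(T-t)/\log b .$$
By (3), digit $u$ of $y^i_s$ vanishes when $u\ge x(s)+1$. For $0\le u\le\lceil x(0)\rceil+1$, let $t_u$ be the least integer $t$ with $x(t)+2\le u$. The numbers $t_u$ are positive and nonincreasing in $u$. Call digit $u$ of $y_s^i$ *urgent* if $t_u\le s+k$, and *deferred* otherwise.

*Urgent digits.* Let $P_u$ be the sum over $s$ of the urgent digits in position $u$. Put $z_u=[P_u/b]$ and $z_{-1}=0$. If $t_u-1\le T$, release at time $t_u-1$ the word
$$\psi_u=P_u-bz_u+z_{u-1}.$$
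Only times $t_u-k\le s<t_u$ contribute to $P_u$ or $P_{u-1}$. Hence the span is $k$, we have $|z_u|\le k\le K$, and each word fits in $L$ symbols. Up to rounding, the release times are spaced $\log b/h_i$ apart. By (4) and (10), these streams together have rate at most $h/\log\ell+2/T$ and burst $nL$.

The top carry vanishes, so $\sum_ub^u\psi_u$ is the sum of the urgent parts of all the $y_s^i$. A word not released by time $t$ has $u<x(t)+2$. Such words contribute at most $2\ell^Lb^{x(t)+2}$. By (3), inputs with $s>t$ contribute at most $3TKb^{x(t)}$.

The released words therefore determine the urgent part of $\sum_{s\le t}y_s^i$ within $T^ce^{h_i(T-t)}$. After multiplication by $A^{t-T}$, the error is at most $T^c$ by (2).

*Deferred digits.* These have $u<x(s+k)+2$. The deferred part $y_s^{\rm def}$ thus has $i$-th coordinate at most $b^3e^{h_i(T-s-k)}$ in modulus. Hence $v_s=A^{s+k-T}y_s^{\rm def}$ is an odd function of $w_s$ with $|v_s|\le T^c$, and
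$$A^{t-T}\sum_{s\le t}y_s^{\rm def}=\sum_{s\le t}A^{t-s-k}v_s .$$
Normalize $v_s$ and apply Lemma 3 with $D=1$. Here $r=h(T-k)+O(\log T)$, which is at most $k\log\ell$ for large $c_1$. The resulting error is at most $T^c$.

The total rate of all streams is at most
$$\frac h{\log\ell}+\frac{h(T-k)}{k\log\ell}+\frac{c\log T}k=\frac{hT/\log\ell+c\log T}{k},$$
with $c$ independent of $c_1$. By (10), this is at most one for large $c_1$. The total burst is $O(\log T)$, which completes the proof. ∎

### 4.5 The Critical Window

A slightly longer window removes the polynomial factor entirely.

**Theorem 4.3 (Critical Window).** *Let the assumptions of Section 3 hold, and fix $\varepsilon\in(0,1)$. For all large $T$ and $1\le k\le T$:*

1. *If $k\log\ell\le(1-\varepsilon)H_T$, then $J^*(T,k)\ge Te^{H_T/c}$.*
2. *If $k\log\ell\ge(1+\varepsilon)H_T$, then $J^*(T,k)\le cT$. This is achieved with $\mathsf E|X_t|^2\le c$ for all $t\le T$.*

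*The constants may depend on $\varepsilon$.*

*Proof:* Part 1 follows from Proposition 4.1, using the product of all the eigenvalues in the formula for $D_T(k)$.

For part 2, we may take $k=\lceil(1+\varepsilon)H_T/\log\ell\rceil$. By Lemma 2, we need a code with bounded error. Put $\alpha=h/\log\ell$. Choose an integer $G\ge3$ and $\sigma>0$ with
$$\frac{G+2}{(G-2)(1+\varepsilon)}<1-5\sigma. \tag{11}$$
Since $k\le T$, Lemma 1 gives $\alpha<1-5\sigma$.

Divide time into frames of a large constant length $N$, to be fixed below. The first $N_1=\lceil(\alpha+3\sigma)N\rceil$ symbols of each frame form the *first subchannel*, and the others form the *second*. Put $m=N\lfloor k/((G+2)N)\rfloor$. Block $a$ is the time interval $[am,(a+1)m)$.

*Step 1: one rounding loop for each block.* Run the loop of block $a$ from time $am$ to time $t_a=(a+G)m$, starting from zero:
$$\tilde e^a_t=Ae^a_{t-1}+w_t\mathbf 1\{t\in\text{block }a\},\qquad z^a_t=[\tilde e^a_t]\,\mathbf 1\{N\text{ divides }t\},\qquad e^a_t=\tilde e^a_t-z^a_t .$$
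The final residuals $\bar e_a=e^a_{t_a}$ lie in $[-\frac12,\frac12]^n$. They are independent and symmetric, and $\bar e_a$ is already determined at the end of block $a$.

Let $z_t$ be the sum of $z_t^a$ over the loops running at time $t$. Then
$$Z_t=\sum_{s\le t}A^{t-s}z_s+\sum_{a:\,am\le t\le t_a}e^a_t+\sum_{a:\,t_a<t}A^{t-t_a}\bar e_a . \tag{12}$$
The middle sum has at most $G+1$ terms, each with bounded second moment. We track the other two sums on the two subchannels.

*Step 2: the first sum, with an ideal queue.* For $s$ divisible by $N$, put $\omega_s=\sum_{s-N<t\le s}|w_t|$. These variables are independent. By (2), the $i$-th coordinate of $z_s$ has modulus at most $cGN^ne^{h_iN}(1+\omega_s)$, with $c$ independent of $N$.

Kraft's inequality gives an $\ell$-ary prefix code for the integers with lengths at most $(1+\sigma)\log_\ell(1+|z|)+O(1)$. For large $N$, the coordinatewise description of $z_s$ has length at most
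$$N_1-\sigma N+2n\log_\ell(1+\omega_s).$$
Feed these descriptions to a first-in first-out queue on the first subchannel, padding when it is empty. The decoder can parse the output because it knows how many descriptions have been released.

Fix $\mu>\max\{4\log\|A\|,\ 14(G+2)\log\ell\}$ and put $\vartheta=2\mu/\sigma$. Every fixed moment of $\omega_s$ grows at most polynomially in $N$. We can therefore fix $N\ge1/\sigma$ so large that
$$\mathsf E\exp\big(2n\vartheta\log_\ell(1+\omega_s)\big)\le e^{\mu N}.$$
By Chernoff's bound, $j$ consecutive descriptions have total length above $jN_1$ with probability at most $e^{-\mu jN}$. Summing over the possible starts of a busy period gives
$$\mathsf P(\text{the queue is nonempty at the ends of }j\text{ given consecutive frames})\le2e^{-\mu jN}. \tag{13}$$

Thus $z_s$ is undelivered at time $t$ with probability at most $2e^{-\mu(t-s-N)}$. By the Hölder and Minkowski inequalities, the undelivered terms in (12) have $L^2$ norm at most
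$$c\sum_{x\ge0}\|A\|^xe^{-\mu x/4}<\infty .$$

*Step 3: the last sum.* Let $\chi$ be a large constant. Round $\bar e_a$ to a grid of spacing $k^{-\chi}/n$, and write $\bar e_a=e_a'+e_a''$ with $|e_a''|\le k^{-\chi}$. Release the grid point $e_a'$ at time $(a+1)m$, using $O(\log k)$ symbols.

Apply Lemma 3 with $D=1$ and with $k'=(G-2)m$ in place of $k$. The inputs are $v_{(a+1)m}=k^\chi e_a''$, and zero at other times. By Lemma 1, $r=H_T-hk'+o(k)$. By (11), these streams have total rate
$$\frac{H_T}{k'\log\ell}-\alpha+o(1)<1-\alpha-5\sigma .$$
The second subchannel has density at least $1-\alpha-4\sigma$. It therefore delivers them with lag $O(\log k)$, which is less than $m$ for large $T$.

At time $t$ the decoder knows $\hat V_{t-m}$ and every $e_a'$ with $t_a<t$. Moreover,
$$k^{-\chi}V_{t-m}=\sum_{a:\,(a+1)m\le t-m}A^{t-t_a}e_a''.$$
This sum contains every term with $t_a<t$. It has at most $G$ further terms, for which $0\le t_a-t\le k$, and each has norm at most $ck^{n-\chi}$ by (2).

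The last sum in (12) is thus estimated with mean-square error $k^{c-2\chi}$, with $c$ independent of $\chi$. This is bounded for large $\chi$. The second subchannel needs a window of at most $k'+2m\le k$.

*Step 4: removing the memory of the queue.* In the frame starting at time $s$, let the actual encoder emit what the queue would emit had it been empty just before time $s-m$. This needs a window of at most $(G+1)m+N\le k$.

The restarted queue never has a larger backlog than the ideal one. If the ideal queue empties at the end of a frame in $[s-m,s)$, the two agree from then on. By (13), they emit identical symbols over the whole horizon except with probability $2(T+1)e^{-\mu m}$. For large $T$ we have $\mu m\ge7H_T$.

The decoder proceeds as for the ideal queue, outputting zero if parsing fails. It then applies the projection $\Pi$ onto the ball of radius $e^{2H_T}$. Since $\mathsf E|Z_t|^4\le c\gamma_1^2\le ce^{4H_T}$, we have $\mathsf E|Z_t-\Pi Z_t|^2\le c$. Since $\Pi$ is nonexpansive,
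$$\mathsf E|\Pi Z_t-\Pi\hat Z_t|^2\le c+8(T+1)e^{4H_T-\mu m}.$$
The right side is bounded because $T\le e^{2H_T}$. ∎

### 4.6 Discussion and Remarks

**Remark 4.4.** The proof of Proposition 4.1 remains valid if $f_t$ and the selector also see all earlier messages, and all prices and delays are zero. The upper bounds use one quantizer throughout, and the encoder does not consult earlier messages. At the accuracy of Theorems 4.2 and 4.3, scheduling therefore cannot substitute for a longer window. Prices and delays affect only the constants.

**Remark 4.5.** We have not optimized the exponent of $H_T$ in Theorem 4.2. Theorem 4.3 does not decide whether the cost per step is bounded when $k\log\ell/H_T\to1$. Our encoders use a clock and know the horizon, and we claim no matching upper bound for time-invariant maps $f_t$.

## 5 Special Cases

### 5.1 Exponentially Unstable Plants

Suppose $h>0$ and $k/T\to x\in[0,1]$. Theorem 4.2 and Lemma 1 give
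$$\frac{\log J^*(T,k)}{2T}\longrightarrow\eta(x):=\min\Big\{\eta\ge0:\ \sum_i(h_i-\eta)^+\le x\log\ell\Big\}. \tag{14}$$
Every window $k=o(T)$, including that of [1], gives the same exponent as the uncontrolled plant. If $h<\log\ell$, the critical window is $hT/\log\ell$ to first order. Taking $k=T$ recovers the usual data-rate threshold.

### 5.2 Plants of Spectral Radius One

If $h=0$, the critical window is $\frac12(\sum q^2)\log_\ell T$ to first order. It is $\frac12\log_\ell T$ for an integrator, $\log_\ell T$ for an undamped oscillator, and $2\log_\ell T$ for a double integrator. The usual data-rate threshold is zero for all three.

### 5.3 A Slow Stable Pole

For a fixed stable plant the cost per step is bounded, but it can be large when a pole is close to one. The next estimate is uniform in the pole.

**Proposition 5.1.** *Let $X_{t+1}=AX_t+U_t+W_t$ and $Y_t=X_t$, with scalar $A\in[0,1)$, $\mu_0=0$, and unit variances and weights. For every $k\ge1$, the lower and upper limits of $J^*(T,k)/T$ as $T\to\infty$ are within a factor $(k+1)^c$ of*
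$$1+\frac{\ell^{-2k}}{1-A^2},$$
*where $c$ depends only on the menu.*

*Proof:* Here the $w_t$ are standard normal. The lower bound follows from $J\ge T$ and from (9) with $m=1$.

For the upper bound, zero control suffices when $k$ is bounded. For large $k$, apply the construction of Appendix B to the *integrator*, with
$$v_s=w_s\mathbf 1\{|w_s|\le k\}/k,\qquad \delta=\ell^{-(k-c_1\log k)},\qquad D=T\delta^2,\qquad T\ge\delta^{-2}.$$
The rate is at most one, and no words are omitted. By (18), the increments $\hat v_t=\hat V_t-\hat V_{t-1}$ satisfy
$$v_t-\hat v_t=\delta(\pi_t-\pi_{t-1})+\epsilon_t .$$
Here $|\delta\pi_t|\le k^c$, and the $\epsilon_t$ are independent and centered with $|\epsilon_t|\le\delta$.

Estimate $\sum_{s\le t}A^{t-s}w_s$ by $k\sum_{s\le t}A^{t-s}\hat v_s$. Summation by parts bounds the contribution of $\pi$ by $k^c$, uniformly in $A$. Rounding and truncation contribute a mean-square error of at most $k^c\ell^{-2k}/(1-A^2)$.

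A lag $x$ adds at most $x$ to the error. The proof of Lemma 2 with $L_0=A$ has constants independent of $A$. Finally, shorten $k$ by $O(\log k)$ to allow for the burst. ∎

Thus a window logarithmic in the time constant $1/(1-A)$ reduces the cost per step from the order of that time constant to a power of its logarithm.

## 6 Numerical Example

The example in [1] has eigenvalues $1.1$ and $1.01$, and its largest quantizer has eight levels. Formula (14) gives, after rounding,
$$\eta(x)=\max\Big\{0.0953-2.079x,\ \ \tfrac12(0.1053-2.079x),\ \ 0\Big\}.$$
Quantizing only the current innovation gives cost $1.21^{\,T+o(T)}$ under the best schedule. The critical fraction is $\log1.111/\log8\approx0.0506$. With the same menu, a window covering $5.1\%$ of the horizon gives cost $O(T)$, while a window covering $5.0\%$ forces exponential cost. These statements are asymptotic and do not evaluate the horizon $T=50$ used in [1].

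## 7 Conclusions

We have determined how far innovation quantization can be improved by letting the quantized signal depend on the last $k$ innovations. Under the assumptions of Section 3, the $k\log\ell$ nats in one window act as a rate budget for the Gramian of the entire horizon. This budget determines the optimal cost within a factor polynomial in $H_T$, and it gives the sharp first-order threshold for bounded cost per step. The second-order behavior of that threshold and the case of encoders without a clock remain open.

## Appendix A. Proof of Lemma 1

A fixed change of basis changes each ordered eigenvalue of $\Gamma_T$ by a bounded factor. In the coordinates of Section 2 the Gramian is block diagonal, and its stable block lies between $I$ and $cI$.

For a block with $h_i>0$, the bound $\|F^{\pm t}\|\le cT^n$ for $t\le T$ places the Gramian within a factor $T^c$ of $e^{2h_iT}I$.

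For a block with $h_i=0$, the Gramian is $\sum_{t<T}(F^t)^\top F^t$. A complex pair gives two copies of a single chain, so consider one chain of length $q$. Put $E=\operatorname{diag}(T^{1-j})_{j=1}^q$. Uniformly in $t<T$, the first row of $F^tE$ has entries $(t/T)^{j-1}/(j-1)!+O(1/T)$, and the other rows are $O(1/T)$.

Hence $T^{-1}E\big(\sum_{t<T}(F^t)^\top F^t\big)E$ converges to the Gram matrix of the functions $x^{j-1}/(j-1)!$ in $L^2[0,1]$. This matrix is positive definite. The Gramian is therefore within a constant factor of $\operatorname{diag}(T^{2j-1})$.

The formulas for $H_T$ follow from $\sum_{j\le q}(2j-1)=q^2$. ∎

## Appendix B. Proof of Lemma 3

*Digits.* Let $\Phi=\max_{|t|\le k}\|F^t\|_\infty$ and $K=k\Phi^2$. Use the base $b$ for $(k,K)$. Then $\Phi,K,\ell^L\le k^c$. Put
$$\delta_i=\min\{1,(D/g_i)^{1/2}e^{h_ik}\},\qquad\delta=\min_i\delta_i .$$
We have $\sum_i\log(1/\delta_i)=r$, and (2) gives
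$$\delta_i\,|S^{t-k}F^x\mathbf e_i|\le c\sqrt{D/T}\qquad(0\le t,x\le T). \tag{15}$$

Let $y_s=[S^{-s}F^{-k}v_s/\delta]$ and $\epsilon_s=S^{-s}F^{-k}v_s-\delta y_s$. Set $y_s=0$ outside $[0,T]$. Then
$$V_t=S^{t-k}\sum_{s\le t}F^{t-s}(\delta y_s+\epsilon_s),\qquad \delta|y^i_s|\le2\Phi e^{-h_is}. \tag{16}$$
Let $\bar u$ be least with $\delta b^{\bar u}\ge b$, so that $\delta b^{\bar u}<b^2$. By (3) and (4), the digits of $y_s$ in positions $u\ge\bar u$ vanish.

*Schedule.* Call a pair $(u,i)$ *active* if $0\le u\le\bar u$ and $\delta b^u\ge\delta_i$. The number $N$ of active pairs satisfies
$$n\le N\le r/\log b+3n .$$
Let $N_u$ count the active pairs with position less than $u$. In round $\rho\in\mathbb Z$, position $u$ is reported at time
$$\tau(\rho,u)=\Big\lceil\frac{(\rho N+N_u)k}{N+n}\Big\rceil .$$
These times are nondecreasing in the lexicographic order of $(\rho,u)$. Since $N_{u+1}-N_u\le n$,
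$$\tau(\rho,u)-\tau(\rho-1,u)\le k,\qquad\tau(\rho,u+1)-\tau(\rho-1,u)\le k . \tag{17}$$

*Words.* Put $z_{\rho,-1}=0$ and define the integer vectors
$$P_{\rho,u}=\sum_{\tau(\rho-1,u)<s\le\tau(\rho,u)}F^{\tau(\rho,u)-s}y_s^{(u)},\qquad z_{\rho,u}=[P_{\rho,u}/b],$$
$$\psi_{\rho,u}=P_{\rho,u}-bz_{\rho,u}+F^{\tau(\rho,u)-\tau(\rho,u-1)}z_{\rho,u-1},$$
where the last term is absent for $u=0$. We have $|z_{\rho,u}|_\infty\le k\Phi$. Each coordinate of $\psi_{\rho,u}$ is thus a digit plus an integer of modulus at most $K$, and it fits in $L$ symbols.

At time $\tau(\rho,u)$, release the coordinates $\psi^i_{\rho,u}$ for which $(u,i)$ is active. Words with negative release times vanish and are not sent. By (17), the span is $k$.

Any $x$ consecutive steps contain at most $x(N+n)/k+n+1$ releases. The burst is therefore $(n+1)L$. By (4) and $r\le k\log\ell$, the rate is at most
$$\frac{L(N+n)}k\le\frac{r/\log\ell+2+4nL}k .$$

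*Error.* Let $\psi^\circ_{\rho,u}$ be the part of $\psi_{\rho,u}$ in the inactive coordinates. In the following sums, $\tau$ stands for $\tau(\rho,u)$. Define
$$\hat V_t=\delta S^{t-k}\sum_{\rho,u:\,\tau\le t}b^uF^{t-\tau}(\psi_{\rho,u}-\psi^\circ_{\rho,u}),$$
$$\pi_t=\sum_{s\le t}F^{t-s}y_s-\sum_{\rho,u:\,\tau\le t}b^uF^{t-\tau}\psi_{\rho,u}.$$
By (16),
$$V_t-\hat V_t=\delta S^{t-k}\pi_t+\sum_{s\le t}S^{t-k}F^{t-s}\epsilon_s+\sum_{\rho,u:\,\tau\le t}\delta b^uS^{t-k}F^{t-\tau}\psi^\circ_{\rho,u}. \tag{18}$$
We bound the three terms in turn.

In $\pi_t$, the carries telescope within each round, and $z_{\rho,\bar u}=0$. At most one round has begun but not ended by time $t$. Thus $\pi_t$ consists of:

- the terms $b^uF^{t-s}y_s^{(u)}$ with $s\le t$ whose report time is later than $t$;
- at most one term $b^{u+1}F^{t-\tau(\rho,u)}z_{\rho,u}$, with $\tau(\rho,u)\le t<\tau(\rho,u+1)$.

By (17), all these terms involve only inputs from $(t-k,t]$. Using (3), (16) and $b|z^i_{\rho,u}|\le2|P^i_{\rho,u}|$, we obtain $\delta|\pi_t^i|\le k^ce^{-h_i(t-k)}$. The first term of (18) therefore has norm at most $k^c$.

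The $\epsilon_s$ are independent and centered, with $|\epsilon_s^i|\le\delta_i$. By (15), the second term has second moment at most $cD$.

Group the third term by rounds. For each $i$, the inactive positions satisfy $\sum_u\delta b^u\le2\delta_i$. By (15), one round contributes a vector of norm at most $c\ell^L\sqrt{D/T}$. This vector is an odd function of the inputs, so it is centered.

Round $\rho$ depends only on inputs from $(\tau(\rho-1,0),\tau(\rho+1,0)]$, so nonadjacent rounds are independent. Since $Nk/(N+n)\ge1$, only $O(T)$ rounds contribute. The third term thus has second moment at most $c\ell^{2L}D\le k^cD$. ∎
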